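# Kinks and Walls: On the Limits of Variance Reduction for Continuous-Time Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy evaluation for a uniformly elliptic diffusion with known drift and unknown diffusion matrix, both of class $C^\beta$ for a non-integer $\beta>2$. The data are $n$ independent stationary transitions with square-summable time steps. Kobeissi and Bach proved that a corrected TD(0) reaches a mean-square error of order $1/n$ for $C^6$ linear features on the torus. We determine how far this rate extends, in two directions.

First, we show that a single kink in a feature can make their averaged algorithm diverge for every constant learning step. We then characterize the bounded $H^1$ features on the torus for which the TD fixed point can be learned at rate $1/n$ for every drift and reward. They include all bounded $W^{1,4}$ features, hence all Lipschitz ones, and the exponent $4$ is sharp in dimension at least two. The rate is attained by a new correction based on stationarity.

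Second, we consider smooth features on a slab with conormal reflection. The rate $1/n$ survives if the features satisfy an exactness condition on the walls. Otherwise, the minimax rate is $n^{-2\beta/(2\beta+1)}$ for zero drift and a suitable reward.

## 1 Introduction

Temporal-difference learning (TD) [20] is a basic tool for policy evaluation. For a diffusion observed with a small time step $\Delta t$, the rescaled temporal difference has a variance of order $1/\Delta t$. Kobeissi and Bach [12] showed that this divergence can be removed when the drift is known, by adding a term linear in the noise. With averaging, their algorithm converges at the rate $1/n$ of linear regression, without knowing the diffusion coefficient.

Two assumptions of that result may look technical. The first is that the features are $C^6$, which excludes piecewise-linear finite elements and ReLU features. The second is that the state space has no boundary. Remark 3.2 of [12] suggests that Neumann conditions can be handled under further assumptions, and the later version [13] presents other boundary conditions as a feasible extension.

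The present work shows that both assumptions hide real obstacles, of different kinds. A kink defeats every correction that is centered given the current state, but another type of correction removes it. A reflecting wall can slow down every algorithm.

### 1.1 Related literature

**Continuous-time policy evaluation.** The closest works are [12, 13], whose setting we follow. Martingale formulations of TD are developed in [11]. Mou [15] gives statistical guarantees for least-squares TD along one trajectory, under assumptions on the second derivatives of the features. Neumann Bellman equations are used for reinforcement learning in [5]. We know of no earlier characterization of the features that allow the rate $1/n$ with vanishing time steps, and of no lower bound for this problem caused by a boundary.

**Control variates and averaging.** The generator of a Markov process, applied to a test function, has zero stationary mean. This fact underlies the moment conditions of [9] and the control variates of [3]. Our correction is of this type. What is new is its use to cancel the singular part of the TD update, and the proof that nothing can succeed where it fails. The gain of one derivative in the curl of $u\nabla v$ is familiar from compensated compactness [16]. The analysis of averaging is standard [4, 18].

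**Statistics of diffusions.** Minimax rates for the coefficients of reflected diffusions are obtained in [7, 10]. Our rate on the slab is the classical one for estimating a function of one variable at a point, and we use the corresponding tools: higher-order kernels and the two-point method [21]. Our entropy estimate starts from a computation in the style of [6] and closes it with a logarithmic Sobolev inequality, as in [22]. Ren and Wang [19] prove such estimates in terms of supremum norms of the coefficients, whereas we need $L^2$ norms.

### 1.2 Contributions

We first show that no conditionally centered correction has bounded variance when the learned function is not in $H^2$ (Proposition 3.1). For one piecewise-linear feature, the averaged algorithm of [12] diverges in mean square (Proposition 3.2).

We then associate with any bounded $H^1$ feature vector on the torus a number in $[0,\infty]$, which we call its defect. If the defect is finite, a new corrected TD(0) converges at rate $1/n$. If it is infinite, there is a drift and a reward for which no estimator does so uniformly over the diffusion matrices (Theorem 4.3). The defect is finite for bounded $W^{1,4}$ features, and may be infinite just below this regularity (Corollary 4.2).

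Finally, we prove a dichotomy for smooth features on a slab with conormal reflection (Theorem 4.4). Unless the features satisfy an explicit condition on the walls, the optimal rate is $n^{-2\beta/(2\beta+1)}$ in the worst case over drifts and rewards. In dimension at least two, the same lower bound holds for a single Fourier coefficient of the true value function, so it cannot be avoided by choosing other features (Theorem 4.5).

## 2 Context

### 2.1 The continuous problem

The state space $\Omega$ is either the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the slab $\mathbb T^{d-1}\times[0,1]$. On the slab we write $x=(x',y)$. Its walls are $\{y=0\}$ and $\{y=1\}$, and $\nu$ is the outward normal. The dynamics and the value function are

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t-(a\nu)(X_t)\,d\ell_t,\qquad V(x)=\mathbb E_x\int_0^\infty e^{-\rho t}r(X_t)\,dt,$$

where $\sigma=a^{1/2}$ and $\rho>0$. The boundary local time $\ell$ is absent on the torus. On the slab it gives conormal reflection [14], which corresponds to the Neumann condition $\nu\cdot a\nabla V=0$.

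We write $P:Q=\operatorname{tr}(P^\top Q)$, $p\odot q=\frac12(pq^\top+qp^\top)$ and $p\wedge q=\frac12(pq^\top-qp^\top)$. The Jacobian of a vector field $F$ is $DF$, with symmetric part $D_sF$. Matrix fields carry the Frobenius norm $|\cdot|$, and their divergence is taken row by row. Fix a non-integer $\beta>2$, $M>0$ and $\lambda\in(0,1)$.

- **H1** The drift $b\in C^\beta$ and the bounded reward $r$ are known. The symmetric matrix field $a$ is unknown and belongs to $\mathcal A=\{a:\|a-I\|_{C^\beta}\le M,\ a\ge\lambda I\}$.

Let $m$ be the stationary density and $J=mb-\frac12\operatorname{div}(am)$ the stationary current. Stationarity means that $\operatorname{div}J=0$, with $J\cdot\nu=0$ on the walls. Equivalently,

$$\int_\Omega J\cdot\nabla f=0\qquad\text{for all }f\in H^1(\Omega).\tag{1}$$

### 2.2 Assumption on the observations

- **H2** The pairs $(X_k,X_k')_{k\ge0}$ are independent, $X_k$ has law $m$, and $X_k'$ is the state reached from $X_k$ after a time $\Delta t_k\in(0,1]$. The time steps are deterministic, with $\sum_{k\geq0}\Delta t_k^2\le A<\infty$.

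These are the observations from the continuous dynamics discussed in [12, Section 2.2], with the step condition of [12, Theorem 4.4]. Since $b$ is known, we can compute the normalized noise

$$\zeta_k=\Delta t_k^{-1/2}\big(X_k'-X_k-\Delta t_k\,b(X_k)\big),$$

where the periodic coordinates of $X'_k-X_k$ are taken in $[-\frac12,\frac12)$.

### 2.3 Temporal difference and its fixed point

For a function $v$, the rescaled temporal difference and the corrected version of [12] are

$$\widetilde\delta=\frac{v(X)-e^{-\rho\Delta t}v(X')}{\Delta t}-r(X),\qquad \delta=\widetilde\delta+\Delta t^{-1/2}\,\zeta\cdot\nabla v(X).\tag{2}$$

- **H3** The parametrization is $v=\theta^\top\varphi$, where $\varphi_1,\dots,\varphi_{d_\theta}$ are linearly independent elements of $H^1\cap L^\infty$.

Since the features may not have second derivatives, we use the weak formulation. Let

$$\mathcal E_a(u,v)=\int_\Omega\Big(\rho uv+\tfrac12\nabla u\cdot a\nabla v\Big)m-\int_\Omega u\,J\cdot\nabla v.\tag{3}$$

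The last integral vanishes when $u=v$, so $\mathcal E_a$ is coercive on $H^1$, uniformly over $\mathcal A$ (see Appendix B.1). The value function is characterized by $\mathcal E_a(u,V)=\int urm$ for all $u\in H^1$. The TD fixed point is

$$\theta^*=H_a^{-1}\,\mathbb E_m[r\varphi],\qquad (H_a)_{ij}=\mathcal E_a(\varphi_i,\varphi_j).$$

For smooth features on the torus, this is the limit identified in [12]. In general, it is the limit of the discrete-time TD fixed points as $\Delta t\to0$, by the semigroup approximation of sectorial forms [17, Chapter 1]. We study the minimax risk

$$\mathcal R_n=\inf_{\widehat\theta}\ \sup_{a\in\mathcal A}\ \mathbb E\,|\widehat\theta-\theta^*|^2,$$

where $\widehat\theta$ is any function of the first $n$ observations and of the known quantities.

Averaged iterates are denoted by $\bar\theta_n=\frac1n\sum_{k<n}\theta_k$. Constants $c,C>0$ may depend on the fixed data above and on $\theta_0$. They never depend on $a$, $n$ or the learning step.

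## 3 Asymptotic behavior of the temporal difference at a kink

In this section, $\Omega$ is the torus. The correction in (2) reduces the variance of $\widetilde\delta$ given $X$. At a kink, the conditional mean itself has a divergent variance.

**Proposition 3.1.** *Assume **H1**, let $X\sim m$, and let $v\in H^1\cap L^\infty$ with $v\notin H^2$. Let $Z_{\Delta t}$ be any correction such that $\mathbb E[Z_{\Delta t}|X]$ stays bounded in $L^2$. Then $\operatorname{Var}(\widetilde\delta+Z_{\Delta t})\to\infty$ as $\Delta t\to0$.*

This covers the correction in (2), by Lemma B.1. The effect on the algorithm is already visible on the circle.

**Proposition 3.2.** *Assume **H2**. Take $d=1$, $b=0$, $a=1$, $r=0$ and the single feature $\varphi(x)=1+\operatorname{dist}(x,\mathbb Z)$, so that $\theta^*=0$. Consider*

$$\theta_{k+1}=\theta_k-\gamma\,(\widetilde\delta_k+z_k\theta_k)\,\varphi(X_k),\qquad\theta_0\ne0,$$

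*where $z_k$ is any function of the $k$-th observation with $\mathbb E[z_k|X_k]=0$. Then $\mathbb E\,\bar\theta_n^2\to\infty$ for every $\gamma>0$.*

In this example, the correction in (2) is exactly centered by symmetry. Hence Theorem 4.4 of [12] does not extend to Lipschitz features. We show next that a different algorithm does.

## 4 Linear setting

### 4.1 The defect of a feature vector

Let $\Omega=\mathbb T^d$. For a distribution $T$ with values in symmetric matrices, define $\Pi T$ by its Fourier coefficients:

$$\widehat{\Pi T}(0)=\widehat T(0),\qquad\widehat{\Pi T}(\xi)=\widehat T(\xi)-\frac{\xi^\top\widehat T(\xi)\xi}{|\xi|^4}\,\xi\xi^\top\quad(\xi\in\mathbb Z^d\setminus\{0\}).$$

Then $T-\Pi T$ is a Hessian. On $L^2$, $\Pi$ is the orthogonal projection onto the complement of the Hessians.

For $u,v\in H^1\cap L^\infty$, we interpret $uD^2v$ as the distribution $T(u,v)=D_s(u\nabla v)-\nabla u\odot\nabla v$. We decompose

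$$T(\varphi_i,\varphi_j)=D^2f_{ij}+K_{ij},\qquad K_{ij}=\Pi\,T(\varphi_i,\varphi_j),\tag{4}$$

where $f_{ij}$ has zero mean. The *defect* of $\varphi$ is

$$\mathcal K(\varphi)=\Big(\sum_{i,j}\|K_{ij}\|_{L^2}^2\Big)^{1/2}\in[0,\infty].$$

Although it is defined with second derivatives, it only involves first derivatives.

**Lemma 4.1.** *Under **H3**,*

$$\mathcal K(\varphi)^2=\sum_{i,j}\Big(\|\Pi(\nabla\varphi_i\odot\nabla\varphi_j)\|_{L^2}^2+\|\nabla\varphi_i\wedge\nabla\varphi_j\|_{L^2}^2\Big)\le\|D\varphi\|_{L^4}^4.\tag{5}$$

*Moreover, if $\mathcal K(\varphi)<\infty$, then $\nabla f_{ij}\in L^2$ for all $i,j$.*

**Corollary 4.2.** *The defect is finite for bounded $W^{1,4}$ features. It is also finite for ridge features $\varphi_i=g_i(w_i\cdot x)$ with $w_i\in\mathbb Z^d$ and $g_i\in H^1(\mathbb T)$, hence for all $H^1$ features when $d=1$. For $d\ge2$, there is a pair of bounded features with infinite defect which belong to $W^{1,p}$ for every $p<4$.*

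### 4.2 A correction by stationarity and its optimality

When the defect is finite, we consider the iteration

$$\theta_{k+1}=\theta_k-\gamma\big(\widehat H_k\theta_k-r(X_k)\varphi(X_k)\big),\tag{6}$$

where, with all functions evaluated at $X_k$,

$$(\widehat H_k)_{ij}=\rho\varphi_i\varphi_j-b\cdot(\varphi_i\nabla\varphi_j-\nabla f_{ij})-\tfrac12\zeta_k^\top K_{ij}\zeta_k.\tag{7}$$

For smooth features, (7) is the leading term of the update matrix of [12], plus $b\cdot\nabla f_{ij}+\frac12\zeta_k^\top D^2f_{ij}\zeta_k$. The added term is not centered given $X_k$. Its mean vanishes in the limit only because $X_k$ is stationary. The fields $f_{ij}$ and $K_{ij}$ depend on the features alone.

**Theorem 4.3.** *Let $\Omega=\mathbb T^d$ and assume **H1**, **H2** and **H3**.*

*(i) If $\mathcal K(\varphi)<\infty$, there is $\gamma_0>0$ such that the iteration (6)–(7) satisfies, for all $0<\gamma\le\gamma_0$, $a\in\mathcal A$ and $n\ge1$,*

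$$\mathbb E\,|\bar\theta_n-\theta^*|^2\le\frac{C}{\gamma^2n^2}+\frac Cn.$$

*(ii) For $b=0$, there is a smooth reward such that*

$$\liminf_{n\to\infty}\ n\,\mathcal R_n\ \ge\ c_d\,\frac{\mathcal K(\varphi)^2}{d_\theta^2\,\|H_I\|^2},$$

*where $c_d>0$ depends only on $d$.*

*Consequently, $\mathcal R_n=O(1/n)$ for every drift and reward if and only if $\mathcal K(\varphi)<\infty$.*

### 4.3 Reflecting walls

Let $\Omega$ now be the slab, and let the features be $C^\infty$. We say that $\varphi$ is *exact on the walls* if, on each wall and for all $i,j$, the tangential field $\varphi_i\nabla_{x'}\varphi_j$ is the gradient of a function on $\mathbb T^{d-1}$. This always holds when $d=1$. For $d\ge2$, it fails as soon as the span of the features contains $\cos 2\pi x_1$ and $\sin2\pi x_1$.

We set $F_{ij}=\varphi_i\nabla\varphi_j-\nabla f_{ij}$, with a new choice of $f_{ij}$. If $\varphi$ is not exact, we take $f_{ij}=0$. If it is exact, we take a smooth $f_{ij}$ such that $F_{ij}$ vanishes on the walls. Near $y=0$, one may use $g_{ij}(x')+y\,(\varphi_i\partial_y\varphi_j)(x',0)$, where $g_{ij}$ is the potential on that wall, and similarly near $y=1$.

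Fix a smooth function $\chi_0$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, such that

$$\int_0^\infty(1-\chi_0(s))\,s^l\,ds=0\qquad\text{for all integers }0\le l<\beta-1.\tag{8}$$

It is obtained by adding to any smooth step a suitable polynomial times a bump supported in $(1,2)$. For $h\le\frac14$, let $\chi(x)=\chi_0(y/h)\,\chi_0((1-y)/h)$ and

$$(\widehat H_k)_{ij}=\chi\Big(\rho\varphi_i\varphi_j+\tfrac12(\zeta_k\cdot\nabla\varphi_i)(\zeta_k\cdot\nabla\varphi_j)-b\cdot F_{ij}\Big)-\tfrac12\zeta_k^\top D(\chi F_{ij})\,\zeta_k.\tag{9}$$

Given $n$ observations, the algorithm discards those with $\Delta t_k^2>2A/n$, runs (6) with (9) on the others, and averages the iterates.

**Theorem 4.4.** *Let $\Omega$ be the slab, and assume **H1**, **H2** and **H3** with $C^\infty$ features. There is $\gamma_0>0$ such that the following hold for all large $n$.*

*(i) If $\varphi$ is exact on the walls, the algorithm with $h=n^{-1/(2\beta)}$ and $\gamma=\gamma_0$ has mean-square error at most $C/n$.*

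*(ii) Otherwise, the algorithm with $h=n^{-1/(2\beta+1)}$ and $\gamma=\gamma_0h$ has mean-square error at most $Cn^{-2\beta/(2\beta+1)}$.*

*(iii) If $\varphi$ is not exact on the walls and $b=0$, there is a smooth reward for which $\mathcal R_n\ge c\,n^{-2\beta/(2\beta+1)}$.*

The obstruction also concerns the value function itself.

**Theorem 4.5.** *Let $\Omega$ be the slab with $d\ge2$, and assume **H1** and **H2** with $b=0$ and $r(x)=\cos2\pi x_1$. For all large $n$, every estimator $\widehat\vartheta$ based on $n$ observations satisfies*

$$\sup_{a\in\mathcal A}\ \mathbb E\,\Big|\widehat\vartheta-\int_\Omega V(x)\sin(2\pi x_1)\,dx\Big|^2\ \ge\ c\,n^{-2\beta/(2\beta+1)}.$$

Since $\beta$ can be arbitrarily large, no finite smoothness of the coefficients restores the rate $1/n$.

### 4.4 Discussion

Informally, a kink and a wall both add to $H_a$ an integral of $am$ over a hypersurface. At a kink, this integral involves only the normal-normal entry of $am$, which stationarity converts into an integral over $\Omega$. At a wall, it also involves the normal-tangential entries. These can be modified in a thin layer without changing $m$, and few observations fall in that layer.

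The results have some limits. The new corrections use stationary sampling in an essential way. They cost $O(d_\theta^2)$ per step, and we do not analyze the numerical approximation of the fields in (4). Our constants depend on the conditioning of the features. The minimax lower bounds use a state-dependent diffusion matrix, as in [13] and in the general model of [12]. They do not apply when $\sigma$ is known to be a constant scalar. Finally, we only treat flat walls with conormal reflection.

## 5 Conclusion

With a known drift and independent stationary observations, the rate $1/n$ on the torus requires much less than $C^6$ features. A finite defect is necessary and sufficient, and Lipschitz features always qualify, provided that the correction is changed. The absence of a boundary plays a deeper role. On a slab with conormal reflection, features that are not exact on the walls lead to a nonparametric rate, which a boundary-layer version of TD(0) attains.

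# A Proof of the main results

## A.1 Proofs of Propositions 3.1 and 3.2

Let $(P_t)$ be the transition semigroup, and write $t=\Delta t$.

*Proof of Proposition 3.1.* The function $w_t=(v-P_tv)/t$ has zero mean under $m$, and $\mathbb E[\widetilde\delta+Z_t|X]-w_t(X)$ is bounded in $L^2$. Since conditioning reduces variance, it suffices to show that $\|w_t\|_{L^2(m)}\to\infty$.

Otherwise, $w_t$ converges weakly to some $w$ along a sequence $t\to0$. For $s>0$,

$$\int_0^sP_uw_t\,du=\frac1t\int_0^tP_uv\,du-\frac1t\int_s^{s+t}P_uv\,du.$$

Passing to the limit gives $\int_0^sP_uw\,du=v-P_sv$. Hence $v$ belongs to the domain of the generator in $L^2(m)$, which is $H^2$ by elliptic regularity. This is a contradiction. □

*Proof of Proposition 3.2.* We have $\theta_{k+1}=(1-\gamma U_k)\theta_k$, where the $U_k$ are independent. With $t=\Delta t_k$, their conditional means are $\mathbb E[U_k|X_k]=u_t(X_k)$, where

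$$u_t=\varphi\,(\varphi-e^{-\rho t}P_t\varphi)/t.$$

The function $u_t$ has a positive mean. If it were constant, we would have $e^{-\rho t}P_t\varphi=\varphi-c/\varphi$ with $c>0$. This is impossible, because the left-hand side is smooth and the right-hand side has a kink. Thus $\operatorname{Var}(U_k)>0$ for every $k$.

Next, $u_t=\varphi w_t+O(1)$ uniformly, with $w_t=(\varphi-P_t\varphi)/t$. We have $|\widehat\varphi(\xi)|=(\pi\xi)^{-2}$ for odd $\xi$, so

$$\|w_t\|_{L^2}^2\ge\sum_{\xi\text{ odd},\ |\xi|\le t^{-1/2}}\frac{(1-e^{-2\pi^2\xi^2t})^2}{\pi^4\xi^4t^2}\ge c\,t^{-1/2},\qquad 0\le\int\varphi w_t\le\tfrac12\|\varphi'\|_{L^2}^2.$$

Since $\varphi\ge1$, it follows that $\operatorname{Var}(U_k)\to\infty$. Conditioning on $U_0,\dots,U_{n-3}$, and then using independence, we obtain

$$\mathbb E\,\bar\theta_n^2\ge\frac{\gamma^2\operatorname{Var}(U_{n-2})}{n^2}\,\mathbb E\,\theta_{n-2}^2\ge\frac{\theta_0^2}{n^2}\prod_{k=0}^{n-2}\gamma^2\operatorname{Var}(U_k)\longrightarrow\infty.\qquad□$$

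## A.2 Proofs of Lemma 4.1 and Corollary 4.2

*Proof of Lemma 4.1. First step: proving (5).* Take $u=\varphi_i$, $v=\varphi_j$ and $F=u\nabla v-v\nabla u\in L^2$. Then

$$T(u,v)+T(v,u)=D^2(uv)-2\nabla u\odot\nabla v,\qquad T(u,v)-T(v,u)=D_sF.\tag{10}$$

The first identity gives $K_{ij}+K_{ji}=-2\Pi(\nabla u\odot\nabla v)$.

For $\xi\ne0$, let $F_\perp$ be the component of $\widehat F(\xi)$ orthogonal to $\xi$. The Fourier coefficient of $\Pi D_sF$ is $2\pi\mathrm i\,\xi\odot F_\perp$, and

$$|\xi\odot F_\perp|^2=\tfrac12|\xi|^2|F_\perp|^2=|\xi\wedge\widehat F(\xi)|^2.$$

Thus the Fourier coefficients of $\Pi D_sF$ have the same norms as those of the antisymmetric part of $DF$, and both vanish at $\xi=0$. Up to sign, this antisymmetric part is $2\nabla u\wedge\nabla v$. This is clear for smooth functions and follows in $H^1$ by density. Hence $\|K_{ij}-K_{ji}\|_{L^2}=2\|\nabla u\wedge\nabla v\|_{L^2}$, with both sides possibly infinite.

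The parallelogram identity now gives the equality in (5). The inequality holds because $\Pi$ is a contraction and $|p\odot q|^2+|p\wedge q|^2=|p|^2|q|^2$.

*Second step: proving that $\nabla f_{ij}\in L^2$.* By the second identity in (10), $\nabla(f_{ij}-f_{ji})$ is the orthogonal projection of $F$ onto gradients. It therefore belongs to $L^2$. By polarization, it remains to consider a decomposition $T(w,w)=D^2f+K$ with $w$ in the span of the features and $K\in L^2$.

The distribution $g=\frac12w^2-f$ satisfies $D^2g=\nabla w\nabla w^\top+K$. After convolution with a nonnegative mollifier, denoted by a subscript $\epsilon$, we get $\partial_l^2g_\epsilon\ge-|K|_\epsilon$ for each coordinate $l$.

On each circle in direction $l$, the function $\partial_lg_\epsilon$ vanishes somewhere, and the positive and negative parts of $\partial_l^2g_\epsilon$ have equal integrals. Therefore $|\partial_lg_\epsilon|\le\int_0^1|K|_\epsilon\,dx_l$, and so $\|\partial_lg_\epsilon\|_{L^2}\le\|K\|_{L^2}$. Letting $\epsilon\to0$ shows that $\nabla f=w\nabla w-\nabla g\in L^2$. □

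*Proof of Corollary 4.2.* The first claim is contained in (5).

For ridge features, we may ignore the constant ones. If $w_i$ and $w_j$ are linearly independent, then $(w_i\cdot x,w_j\cdot x)$ is uniform on $\mathbb T^2$, so $|\nabla\varphi_i||\nabla\varphi_j|\in L^2$. If they are parallel, the wedge product vanishes. Moreover, $\nabla\varphi_i\odot\nabla\varphi_j$ is $w_iw_i^\top$ times an integrable function whose frequencies are parallel to $w_i$, so its image under $\Pi$ is constant. In both cases the terms of (5) are finite.

For the last claim, use polar coordinates $(s,\vartheta)$ in the variables $(x_1,x_2)$. Take $\varphi=s^{1/2}(\cos\vartheta,\sin\vartheta)$ near $s=0$, multiplied by a smooth cutoff. Then $|D\varphi|\le Cs^{-1/2}$, which is in $L^p$ for $p<4$. Near $s=0$, the Jacobian determinant in $(x_1,x_2)$ equals $1/(2s)$. It is not in $L^2$, so the wedge term in (5) is infinite. □

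## A.3 Proof of Theorem 4.3

*Proof of (i).* Testing (4) against a smooth symmetric matrix field $Q$ gives

$$\int\varphi_i\operatorname{div}Q\cdot\nabla\varphi_j+\int\nabla\varphi_i\cdot Q\nabla\varphi_j=\int\operatorname{div}Q\cdot\nabla f_{ij}-\int Q:K_{ij}.$$

By Lemma 4.1 and density, this holds for $Q\in C^1$. Take $Q=am$. By (1), $\frac12\int\operatorname{div}Q\cdot\nabla f_{ij}=\int mb\cdot\nabla f_{ij}$. Substituting into (3), we find

$$(H_a)_{ij}=\mathbb E_m\Big[\rho\varphi_i\varphi_j-b\cdot(\varphi_i\nabla\varphi_j-\nabla f_{ij})-\tfrac12a:K_{ij}\Big].$$

The functions $\varphi_i\varphi_j$, $\varphi_i\nabla\varphi_j$, $\nabla f_{ij}$ and $K_{ij}$ are in $L^2$, and $m$ is bounded. Comparing with (7), Lemma B.1 gives

$$\|\mathbb E\widehat H_k-H_a\|\le C\Delta t_k,\qquad\mathbb E\|\widehat H_k\|^2\le C.$$

We conclude with Lemma B.2, since $\sum_k\Delta t_k^2\le A$ and $(\frac1n\sum_{k<n}\Delta t_k)^2\le A/n$. □

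*Proof of (ii).* We may assume that $\mathcal K(\varphi)>0$. Choose $(i,j)$ with $\|K_{ij}\|_{L^2}\ge\mathcal K(\varphi)/d_\theta$, and take the reward $r_j$ of Lemma B.4. Let $K^N$ be the Fourier truncation of $K_{ij}$ to $|\xi|\le N$, with $N$ large enough that $K^N\ne0$. With the constant $c_1$ of Lemma B.4, set

$$B=\varepsilon\,K^N/\|K^N\|_{L^2},\qquad\varepsilon^2=c_1/(2n).$$

By the definition of $\Pi$, we have $\operatorname{div}\operatorname{div}B=0$. For fixed $N$ and large $n$, all the hypotheses of Lemma B.4 hold. Since $B$ annihilates Hessians, the form defined in (16) satisfies

$$\mathcal B(\varphi_i,\varphi_j)=-\tfrac12\langle T(\varphi_i,\varphi_j),B\rangle=-\tfrac12\langle K_{ij},B\rangle=-\tfrac\varepsilon2\|K^N\|_{L^2}.$$

Moreover, $H_{I+B}\to H_I$ as $n\to\infty$. Hence

$$\liminf_{n\to\infty} n\,\mathcal R_n\ge\frac{c_1\|K^N\|_{L^2}^2}{64\,\|H_I\|^2}.$$

The reward does not depend on $N$, so we can let $N\to\infty$. □

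## A.4 Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4, (i) and (ii). First step: the bias of the cutoff.* By (1) and (3), $(H_a)_{ij}=\int q_{ij}$, where

$$q_{ij}=\big(\rho\varphi_i\varphi_j+\tfrac12\nabla\varphi_i\cdot a\nabla\varphi_j\big)m-J\cdot F_{ij}.$$

By (13), $\|q_{ij}\|_{C^{\beta-1}}\le C$. Expand $q_{ij}$ in $y$ at each wall. By (8), the Taylor polynomial integrates to zero against $1-\chi$ on the corresponding layer. The remainder is $O(h^{\beta-1})$ on a layer of width $2h$. Thus

$$\Big|\int\chi q_{ij}-(H_a)_{ij}\Big|\le Ch^\beta.$$

Since $\chi$ vanishes near the walls, an integration by parts gives

$$\int\chi q_{ij}=\mathbb E_m\Big[\chi\big(\rho\varphi_i\varphi_j+\tfrac12\nabla\varphi_i\cdot a\nabla\varphi_j-b\cdot F_{ij}\big)-\tfrac12a:D(\chi F_{ij})\Big].$$

*Second step: the moments of (9).* By **H2**, at least $n/2$ observations are kept. Fix $\kappa\in(1/\beta,1/2)$. For large $n$, the kept observations satisfy

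$$\Delta t_k^\kappa\le(2A/n)^{\kappa/2}\le n^{-1/(2\beta)}\le h.$$

Lemma B.1 therefore applies at every point of the support of $\chi$.

The gradient of $\chi$ is $O(1/h)$ and is supported within distance $2h$ of the walls. Hence $\|D(\chi F_{ij})\|_{L^1}\le C$ and $\|D(\chi F_{ij})\|_{L^2}^2\le C/h$. In the exact case, $|F_{ij}|\le Ch$ on these layers, so $D(\chi F_{ij})$ is uniformly bounded. We obtain

$$\|\mathbb E\widehat H_k-H_a\|\le\alpha_k:=C(h^\beta+\Delta t_k),\qquad\mathbb E\|\widehat H_k\|^2\le\begin{cases}C&\text{in case (i)},\\ C/h&\text{in case (ii)}.\end{cases}$$

*Third step: conclusion.* In both cases, $\gamma\sum_k\alpha_k^2\le C\gamma(nh^{2\beta}+A)\le C$. Lemma B.2 thus applies when $\gamma_0$ is small. It bounds the error by $C(n^{-1}+h^{2\beta})$ in case (i), and by $C((nh)^{-1}+h^{2\beta})$ in case (ii). These are the stated rates. □

*Proof of Theorem 4.4, (iii).* By symmetry, assume that exactness fails on $\{y=0\}$ for the pair $(i,j)$. Let $\tau(x')$ be the projection of $\varphi_i\nabla_{x'}\varphi_j|_{y=0}$ onto the orthogonal complement of the gradients in $L^2(\mathbb T^{d-1})$. It is a smooth, divergence-free, tangential field, and

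$$\int_{y=0}\varphi_i\,\tau\cdot\nabla\varphi_j=\|\tau\|_{L^2}^2>0.$$

Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. With $h=n^{-1/(2\beta+1)}$ and $\varepsilon=c_0h^\beta$, set

$$B=\varepsilon\,\psi(y/h)\,(\tau e_d^\top+e_d\tau^\top),\qquad\text{so that}\qquad\operatorname{div}B=\varepsilon h^{-1}\psi'(y/h)\,\tau.\tag{11}$$

The field $\operatorname{div}B$ is divergence-free and tangent to the walls. Moreover, $\|B\|_{C^\beta}\le Cc_0$. Since $h^{-2}\le\sqrt n$,

$$n\|B\|_{L^2}^2+\sqrt{An}\,\|\operatorname{div}B\|_{L^2}^2\le Cc_0^2\,nh^{2\beta+1}\big(1+n^{-1/2}h^{-2}\big)\le Cc_0^2.$$

Lemma B.4 therefore applies when $c_0$ is small.

For fixed smooth $u$ and $v$, the first integral in (16) is $O(\varepsilon h)$. In the second, we substitute $y=hs$ and use $\int_0^1\psi'=-1$. This gives

$$\mathcal B(u,v)=-\frac\varepsilon2\int_{y=0}u\,\tau\cdot\nabla v+O(\varepsilon h).\tag{12}$$

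Hence $|\mathcal B(\varphi_i,\varphi_j)|\ge c\varepsilon$ for large $n$. Since $H_{I+B}$ is bounded, Lemma B.4 yields $\mathcal R_n\ge ch^{2\beta}$. □

*Proof of Theorem 4.5.* We use (11) with $\tau=e_1$ and $a=I+B$. Let $\omega=\rho+2\pi^2$. The value function for $a=I$ is $V_I=\omega^{-1}\cos2\pi x_1$. The function $z=\omega^{-1}\sin2\pi x_1$ satisfies $\mathcal E_I(z,w)=\int w\sin2\pi x_1$ for every $w\in H^1$.

The trace inequality $\sup_y\|w(\cdot,y)\|_{L^2}\le C\|w\|_{H^1}$ gives

$$|\mathcal B(w,V_I)|+|\mathcal B(z,w)|\le C\varepsilon\|w\|_{H^1}.$$

For the second term, we first integrate by parts in $x_1$ in the integral containing $\operatorname{div}B$.

Now take $w=V_a-V_I$. Both stationary densities equal $1$, so $\mathcal E_a(u,w)=-\mathcal B(u,V_I)$ for all $u\in H^1$. Coercivity gives $\|w\|_{H^1}\le C\varepsilon$. Using (12),

$$\int w\sin2\pi x_1=\mathcal E_I(z,w)=-\mathcal B(z,V_I)-\mathcal B(z,w)=-\frac{\pi\varepsilon}{2\omega^2}+O(\varepsilon h+\varepsilon^2).$$

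The first part of Lemma B.4 concludes the proof. □

# B Technical lemmas

## B.1 Classical estimates

We use three classical facts.

*Regularity of the stationary density.* Uniformly over $a\in\mathcal A$,

$$m\ge c,\qquad\|m\|_{C^\beta}+\|J\|_{C^{\beta-1}}\le C.\tag{13}$$

Indeed, $\operatorname{div}J=0$ is a uniformly elliptic equation for $m$ with $C^{\beta-2}$ coefficients, and $J\cdot\nu=0$ is an oblique condition with $C^{\beta-1}$ coefficients. Schauder estimates [1] give $\|m\|_{C^\beta}\le C\|m\|_\infty$, and interpolation with $\int m=1$ gives the upper bound. The lower bound follows from compactness, the strong maximum principle and Hopf's lemma.

*Aronson's bound* [2]. Consider a uniformly elliptic operator on $\mathbb R^d$ in divergence form, with bounded measurable coefficients and drift. For $t\le1$, its fundamental solution is at most $Ct^{-d/2}e^{-|x-z|^2/(Ct)}$, where $C$ depends only on $d$, the ellipticity and the bounds on the coefficients. On $\Omega$, extend the coefficients by periodicity and by reflection across the walls, and sum over the images. The transition density then satisfies

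$$p_t(x,z)\le Ct^{-d/2}e^{-\operatorname{dist}(x,z)^2/(Ct)},\qquad t\le1.\tag{14}$$

*Gross's inequality* [8]. If $g$ is the density of $\mathcal N(x,tI)$ and $p$ is a probability density, then

$$\mathrm{KL}(p\,|\,g)\le\frac t2\int p\,|\nabla\log(p/g)|^2.\tag{15}$$

This inequality is preserved by $1$-Lipschitz maps. It therefore holds when $g=g_t(x,\cdot)$ is the transition density of Brownian motion on $\Omega$, reflected in the case of the slab.

## B.2 Lemmas used for the upper bounds

**Lemma B.1.** *Assume **H1**. On the torus, for all $x$ and $\Delta t\le1$, conditionally on $X=x$,*

$$|\mathbb E\zeta|+|\mathbb E[\zeta\zeta^\top]-a(x)|\le C\Delta t,\qquad\mathbb E|\zeta|^4\le C.$$

*On the slab, for any fixed $\kappa\in(0,\frac12)$, the same bounds hold when $x$ is at distance at least $\Delta t^\kappa$ from the walls.*

*Proof.* Write $t=\Delta t$. Extend $b$ and $\sigma$ to $\mathbb R^d$ with bounded $C^2$ norms, periodically in the periodic coordinates. Let $Y$ solve the equation without reflection, started at $x$ and driven by the same Brownian motion. Its normalized noise $\zeta^Y$ satisfies

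$$\sqrt t\,\zeta^Y=\int_0^t\sigma(Y_s)\,dW_s+\int_0^t\big(b(Y_s)-b(x)\big)\,ds.$$

In every $L^q$, the first term is $O(t^{1/2})$ and the second is $O(t^{3/2})$. The first is centered, and by Itô's formula its covariance is $\int_0^t\mathbb E\,a(Y_s)\,ds=ta(x)+O(t^2)$. This proves the bounds for $\zeta^Y$.

We have $\zeta=\zeta^Y$ unless $\sup_{s\le t}|Y_s-x|\ge\min(\frac12,t^\kappa)$. By the Burkholder–Davis–Gundy and Markov inequalities, this event has probability $O(t^q)$ for every $q$. Since $|\zeta|\le Ct^{-1/2}$ and $\zeta^Y$ has bounded moments, it contributes $O(t)$ to each of the moments considered. □

**Lemma B.2.** *Let $0<\mu\le1\le R$, and let $H$ satisfy $\theta^\top H\theta\ge\mu|\theta|^2$ for all $\theta$. Let $(\widehat H_k,\widehat c_k)$ be independent pairs with*

$$\mathbb E\widehat c_k=H\theta^*,\qquad\|\mathbb E\widehat H_k-H\|\le\alpha_k,\qquad\mathbb E\|\widehat H_k\|^2+\mathbb E|\widehat c_k|^2\le R^2.$$

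*If $0<\gamma\le\mu/(4R^2)$ and $\gamma\sum_{k<n}\alpha_k^2\le\Lambda$, then the iteration $\theta_{k+1}=\theta_k-\gamma(\widehat H_k\theta_k-\widehat c_k)$ satisfies*

$$\mathbb E|\bar\theta_n-\theta^*|^2\le C\Big[\frac1{\gamma^2n^2}+\frac{R^2}n+\Big(\frac1n\sum_{k<n}\alpha_k\Big)^2\Big],$$

*where $C$ depends only on $\mu$, $\Lambda$ and on bounds for $|\theta_0|$ and $|\theta^*|$.*

*Proof.* Let $\eta_k=\theta_k-\theta^*$, $u_k=\mathbb E|\eta_k|^2$ and $G_k=\widehat H_k\theta_k-\widehat c_k$. Given the past, $G_k$ has mean $H\eta_k+\pi_k$, with $|\pi_k|\le\alpha_k|\theta_k|$. Its conditional second moment is at most $R^2(1+|\theta_k|^2)\le R^2(2|\eta_k|^2+C)$.

We expand $|\eta_k-\gamma G_k|^2$, and use $2|\eta_k||\pi_k|\le\frac\mu2|\eta_k|^2+\frac2\mu|\pi_k|^2$ and $\gamma R^2\le\mu/4$. This gives

$$u_{k+1}\le(1-\gamma\mu)u_k+C_1\gamma\mu+C\gamma\alpha_k^2(1+u_k).$$

Thus $1+\max(u_k,C_1)$ grows at each step by a factor of at most $1+C\gamma\alpha_k^2$. It follows that $u_k\le C$ for $k\le n$.

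Summing the iteration, we obtain

$$nH(\bar\theta_n-\theta^*)=\frac{\theta_0-\theta_n}\gamma-\sum_{k<n}\pi_k-\sum_{k<n}(G_k-H\eta_k-\pi_k).$$

The last sum is a martingale, so the three terms have $L^2$ norms at most $C/\gamma$, $C\sum_k\alpha_k$ and $CR\sqrt n$. We conclude with $\|H^{-1}\|\le1/\mu$. □

## B.3 Lemmas used for the lower bounds

In this section, $b=0$. We call a smooth symmetric matrix field $B$ *admissible* if

$$|B|\le\tfrac12,\qquad|\operatorname{div}B|\le1,\qquad\operatorname{div}\operatorname{div}B=0,\qquad\nu\cdot\operatorname{div}B=0\text{ on the walls}.$$

For $a=I+B$, the stationary density is then $m=1$, with current $J=-\frac12\operatorname{div}B$. Consequently,

$$\mathcal B(u,v):=\mathcal E_{I+B}(u,v)-\mathcal E_I(u,v)=\frac12\int\nabla u\cdot B\nabla v+\frac12\int u\operatorname{div}B\cdot\nabla v.\tag{16}$$

**Lemma B.3.** *Let $B$ be admissible, and let $p_t$ and $g_t$ be the transition densities for $a=I+B$ and $a=I$. For $0<t\le1$,*

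$$\int_\Omega\mathrm{KL}\big(p_t(x,\cdot)\,|\,g_t(x,\cdot)\big)\,dx\le C\big(\|B\|_{L^2}^2+t\,\|\operatorname{div}B\|_{L^2}^2\big),$$

*where $C$ depends only on $d$.*

*Proof. First step: a differential inequality.* Fix $x$, and write $p=p_t(x,\cdot)$, $g=g_t(x,\cdot)$, $u=\log(p/g)$ and $S(t)=\int pu$. For $t>0$, both densities are smooth and positive up to the boundary, by parabolic regularity and Hopf's lemma. They satisfy

$$\partial_tp=\tfrac12\operatorname{div}(a\nabla p+p\operatorname{div}B),\qquad\partial_tg=\tfrac12\operatorname{div}\nabla g,$$

with zero flux through the walls. Let $\Phi=B\nabla\log g+\operatorname{div}B$. Integrating by parts, and using $\nabla p=p(\nabla u+\nabla\log g)$, we get

$$S'=\int u\,\partial_tp-\int\frac pg\,\partial_tg=-\frac12\int p\,\big(\nabla u\cdot a\nabla u+\Phi\cdot\nabla u\big).$$

Since $a\ge I/2$, Young's inequality and (15) give

$$S'\le-\frac18\int p|\nabla u|^2+\frac12\int p|\Phi|^2\le-\frac S{4t}+\frac12\int p|\Phi|^2.$$

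The generator is $\frac12\operatorname{div}(a\nabla)-\frac12\operatorname{div}B\cdot\nabla$, so (14) holds with a constant depending only on $d$. Together with $g_t(x,z)\ge(2\pi t)^{-d/2}e^{-\operatorname{dist}(x,z)^2/(2t)}$, it shows that $S$ is bounded on $(0,1]$. We can therefore integrate the derivative of $t^{1/4}S(t)$ from zero:

$$S(t)\le\frac12\int_0^t(s/t)^{1/4}\int_\Omega p_s(x,z)\,|\Phi_s(x,z)|^2\,dz\,ds.\tag{17}$$

*Second step: bounding $\nabla\log g$.* We claim that

$$|\nabla_z\log g_t(x,z)|\le C\big(\operatorname{dist}(x,z)+\sqrt t\big)/t.\tag{18}$$

The kernel is a product, so it suffices to consider one coordinate. There, it is a sum of Gaussians centered on $x+\mathbb Z$ or on $\pm x+2\mathbb Z$. Let $(l_j)$ be the distances from $z$ to the centers, and let $l_*$ be the smallest one.

The quantity $t|\partial_z\log g_t|$ is at most the average of the $l_j$ with weights proportional to $e^{-l_j^2/(2t)}$. The terms with $l_j\le2l_*$ contribute at most $2l_*$. The others have weight at most $e^{-3l_j^2/(8t)}$, and contribute at most $C\sqrt t\sum_je^{-l_j^2/(4t)}\le C\sqrt t$. This proves (18).

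*Third step: conclusion.* Integrating first in $x$, (14) and (18) give

$$\iint p_s|\Phi_s|^2\,dx\,dz\le C\big(s^{-1}\|B\|_{L^2}^2+\|\operatorname{div}B\|_{L^2}^2\big).$$

We insert this in (17), and use $\int_0^t(s/t)^{1/4}s^{-1}ds=4$. □

**Lemma B.4.** *Assume **H2**. There is $c_1>0$, depending only on $d$, with the following property. Let $B$ be admissible, with $I+B\in\mathcal A$ and*

$$n\|B\|_{L^2}^2+\sqrt{An}\,\|\operatorname{div}B\|_{L^2}^2\le c_1.$$

*Then every estimator of a parameter $\vartheta(a)$ from $n$ observations has worst-case mean-square error at least $\frac18|\vartheta(I+B)-\vartheta(I)|^2$.*

*Moreover, under **H3**, for each $j$ there is a smooth reward $r_j$, independent of $B$ and $n$, for which*

$$\mathcal R_n\ge\frac{\mathcal B(\varphi_i,\varphi_j)^2}{8\,\|H_{I+B}\|^2}\qquad\text{for all }i.$$

*Proof.* The states $X_k$ are uniform in both models, and $\sum_{k<n}\Delta t_k\le\sqrt{An}$. By independence and Lemma B.3, the relative entropy between the two laws of the sample is at most $Cc_1$. We choose $c_1$ so that this is at most $\frac12$.

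By Pinsker's inequality, the two laws then have a common part of mass at least $\frac12$. At every sample, the two squared errors add up to at least $\frac12|\vartheta(I+B)-\vartheta(I)|^2$. Integrating over the common part proves the first claim.

The features are linearly independent, so $r\mapsto\int r\varphi$ maps smooth functions onto $\mathbb R^{d_\theta}$. Choose $r_j$ with $\int r_j\varphi=H_Ie_j$. Then $\theta^*(I)=e_j$. Since $m=1$ in both models,

$$H_{I+B}\big(\theta^*(I+B)-\theta^*(I)\big)=-(H_{I+B}-H_I)\,e_j.$$

The $i$-th coordinate of the right-hand side is $-\mathcal B(\varphi_i,\varphi_j)$. The second claim now follows from the first. □
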